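# Choosing a Good Toolkit by Thompson Sampling: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Francetich and Kreps (2019) prove that Thompson Sampling almost surely earns the clairvoyant average payoff when payoffs are observed and the truth is one of finitely many hypotheses. We replace both assumptions by exact conditions. First, we characterize the information structures for which their theorem holds. For these, the discounted loss is $O(\sqrt{1-\delta})$ uniformly over all priors; for every other structure, a two-point prior defeats the heuristic. Second, for every problem of the first kind and every true distribution, we determine how much prior mass near the truth guarantees success. There are three possible answers: a support condition, an entropy series test, and an inverse-square integral test. Which one applies can be read from the problem.

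Keywords: Thompson Sampling, multi-armed bandits, partial monitoring, Bayesian consistency

## 1 Introduction

A technician loads her van each morning without knowing which faults she will meet. The instruments she takes determine both the quality of her repairs and what she learns about the faults. She may never hear whether a repair held. Nor need her beliefs about the frequency of faults be confined to a short list of candidates, one of which is exactly right. Will a simple Bayesian rule still lead her to the right instruments?

Francetich and Kreps (2019), henceforth FK, study such problems as the repeated choice of a *toolkit*. Their Proposition 3 concerns the rule of Thompson (1933): draw a hypothesis from the posterior and act as if it were true. They show that average payoffs converge almost surely to what a clairvoyant would earn. They assume that payoffs are observed and that the prior has finite support containing the truth. Our technician satisfies neither assumption.

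The closest positive results retain observed payoffs. Gopalan, Mannor, and Mansour (2014) obtain logarithmic regret for finite priors and leave continuous priors open. Gopalan and Mannor (2015) allow general priors, but assume that the posterior probability of the optimal policy stays bounded away from zero along typical histories. Leike et al. (2016) treat countable classes of general environments. Russo and Van Roy (2016) and Kalkanlı and Özgür (2020) allow arbitrary priors. Their conclusions hold on average or almost everywhere under the prior, and so do not cover a given truth of prior mass zero. Honda and Takemura (2014) and Liu and Li (2016) show that regret is sensitive to the prior, and Dai, Chen, and Qian (2026) study misspecified models.

With unobserved payoffs, the problem is one of *partial monitoring*. Lattimore and Szepesvári (2019, Appendix G) give a two-hypothesis example in which Thompson Sampling fails. Tsuchiya, Honda, and Sugiyama (2020) prove logarithmic regret for a linearized variant, when the payoff difference between any two actions can be estimated from those two actions' signals.

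We give conditions that are both necessary and sufficient. To our knowledge, no such conditions have been published for either assumption. Proposition 1 identifies the information structures for which FK's theorem holds; payoff differences need not be estimable. Proposition 2 shows that, in these structures, the long-run frequency of optimal choices is either zero or one whenever the truth is in the support of the prior. Proposition 3 gives, problem by problem, the exact prior-mass condition that excludes zero.

Section 2 sets out the model, and Section 3 describes the obstacles to learning. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the appendix.

## 2 Formulation

At each date $t=0,1,\ldots$, a decision maker (she) picks a toolkit $K_t\subseteq X$, where $X$ is finite. There are $J=2^{|X|}$ toolkits. States $v_t$ are i.i.d. on a finite set $V$, with unknown law $\mu$. She earns $W(v_t,K_t)$ and sees only the cell $Y_t$ of a partition $\Gamma(K_t)$ of $V$ that contains $v_t$.

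We place no restriction on $W$ or on the partitions. Payoffs are *observable*, as in FK, if each $W(\cdot,K)$ is constant on the cells of $\Gamma(K)$.

A hypothesis is a point of the simplex $\Theta$ of distributions on $V$. The prior $\pi_0$ is any Borel probability on $\Theta$, and $\pi_t$ is the posterior given the observations before $t$. After a history that has probability zero under the prior, set $\pi_t=\pi_0$. Such histories almost surely do not occur when $\mu$ is in the support of $\pi_0$.

### Notation and language

Let $w(\theta,K)=\sum_v\theta(v)W(v,K)$. Its maximum over $K$ is $w^*(\theta)$, and the set of maximizers is $\mathcal K^*(\theta)$. We write $\mathcal K^*=\mathcal K^*(\mu)$ and call its members *optimal*. A *tie-breaking rule* is a Borel map $\kappa$ with $\kappa(\theta)\in\mathcal K^*(\theta)$ for all $\theta$.

**Thompson Sampling (TS).** *Fix a tie-breaking rule $\kappa$. At date $t$, draw $\theta_t$ from $\pi_t$ and choose $K_t=\kappa(\theta_t)$.*

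We use $\mathbf P_\theta$ and $\mathbf E_\theta$ when states have law $\theta$, and $\mathbf P$ and $\mathbf E$ when that law is itself drawn from $\pi_0$. TS *succeeds at $\mu$* if, for every tie-breaking rule,

$$\frac1T\sum_{t<T}W(v_t,K_t)\longrightarrow w^*(\mu)\qquad \mathbf P_\mu\text{-a.s.}$$

By Abel summation, success implies that $(1-\delta)\sum_t\delta^tW(v_t,K_t)\to w^*(\mu)$ as $\delta\uparrow1$, almost surely and in expectation.

We compare hypotheses by

$$d_K(\theta,\theta')=\max_{G\in\Gamma(K)}|\theta(G)-\theta'(G)|,\qquad h(\theta,\theta')^2=\sum_v\Big(\sqrt{\theta(v)}-\sqrt{\theta'(v)}\Big)^2 .$$

The first measures how different they look through toolkit $K$. The second defines the Hellinger distance $h$.

### The profile of a prior

Let $B_r=\{\theta:h(\theta,\mu)\le r\}$. Two priors have the same *profile* at $\mu$ if they give the same mass to $B_r$ for all sufficiently small $r$. A profile *guarantees success* if TS succeeds at $\mu$ under every prior with that profile. For $j\geq0$, put

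$$R_j=B_{2^{-j}}\setminus B_{2^{-j-1}},\qquad a_j=4^j\pi_0(R_j),\qquad \ell_j=\ln(e+1/a_j),$$

with $a_j\ell_j=0$ when $a_j=0$.

## 3 Traps and stalemates

A *trap* at $\mu$ is a pair $(\nu,K)$, with $\nu\in\Theta$, such that

$$K\in\mathcal K^*(\nu)\setminus\mathcal K^*(\mu)\qquad\text{and}\qquad d_K(\nu,\mu)=0 .$$

The hypothesis $\nu$ recommends a suboptimal toolkit whose use never contradicts $\nu$. It is self-confirming in the sense of Fudenberg and Levine (1993). We call $K$ a *trap toolkit*. The trap is

- *silent* if $\Gamma(K)$ has one cell;
- *regular* if $\Gamma(K)$ has at least two cells, all of positive $\mu$-probability;
- *singular* if $\Gamma(K)$ has a cell of $\mu$-probability zero.

A trap is a *stalemate* if, in addition, $d_{K'}(\nu,\mu)=0$ for some $K'\in\mathcal K^*(\mu)$. None of these notions involves the prior.

Observable payoffs exclude stalemates. More generally, suppose that for all $K,K'$ the difference $W(\cdot,K)-W(\cdot,K')$ is the sum of a $\Gamma(K)$-measurable function and a $\Gamma(K')$-measurable function. In a stalemate, this difference would have the same mean under $\mu$ and $\nu$. But the first mean is negative and the second is nonnegative.

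Even this condition is unnecessary. Take $V=\{0,0.1,0.9,1\}$, and let $\emptyset,\{x\},\{y\},\{x,y\}$ pay $0,\ v-\frac13,\ 2v-1,\ -1$. Toolkits containing $x$ reveal $v$, the toolkit $\{y\}$ reveals whether $v>\frac12$, and $\emptyset$ reveals nothing. The condition fails for the pair $\emptyset,\{y\}$, which is also the only pair that could form a stalemate. It does not: the probability of $v>\frac12$ is at most $10/27$ where $\emptyset$ is best, and at least $17/27$ where $\{y\}$ is best.

One example displays all the obstacles. Two tools rent for 4 each, and the payoff is the highest value among the tools carried (zero if none), less rent. Tool $y$ is worth 10 or 0. The high value has probability $0.9$ under $\mu$ and $0.1$ under $\nu$. Carrying a tool reveals its value. In each variant below, $\{y\}$ is best under $\mu$ and $(\nu,\{x\})$ is a trap.

1. If $x$ is worth 5 in every state, the trap is silent.
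2. If $x$ is worth 5 or 6 according to an independent fair coin, the trap is regular.
3. If $V$ allows both 5 and 6, but $\mu$ and $\nu$ give the value 6 probability zero, the trap is singular.
4. If, in the first variant, the value of $y$ is revealed only when both tools are carried, the trap is a stalemate.

## 4 Asymptotic Behavior of Thompson Sampling

We begin with the information structure.

**Proposition 1.** *For given $V$, $W$, and $\Gamma$, the following are equivalent.*

*(i) There is no stalemate at any $\mu\in\Theta$.*

*(ii) Under every finitely supported prior, TS succeeds at every point of the support.*

*(iii) There is $C<\infty$ such that, for every prior, every tie-breaking rule, and every $\delta\in(0,1)$,*

$$\int\Big(w^*(\theta)-(1-\delta)\,\mathbf E_\theta\sum_{t\ge0}\delta^tW(v_t,K_t)\Big)\pi_0(d\theta)\le C\sqrt{1-\delta}.$$

*If there is a stalemate at $\mu$, then for some tie-breaking rule and some two-point prior giving $\mu$ mass $\frac12$, average payoffs converge $\mathbf P_\mu$-a.s. to a number below $w^*(\mu)$.*

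Statement (ii) is the conclusion of FK's theorem, so (i) is the weakest assumption that can replace observable payoffs. There is no intermediate case in which the worst loss over priors vanishes, but more slowly than $\sqrt{1-\delta}$.

Condition (i) can be checked by one linear program for each ordered pair $K,K'$. Maximize $w(\theta,K)-w(\theta,K')$ over pairs $\theta,\theta'$ that agree on both partitions and have $K\in\mathcal K^*(\theta)$ and $K'\in\mathcal K^*(\theta')$. Condition (i) says that no program has a positive value.

We now fix $\mu$ and allow any prior. The next two propositions need only the absence of a stalemate at that $\mu$.

**Proposition 2.** *Suppose that there is no stalemate at $\mu$ and that $\mu$ is in the support of $\pi_0$. Then, $\mathbf P_\mu$-a.s., the fraction of the first $T$ dates at which TS chooses an optimal toolkit converges, and its limit is $0$ or $1$.*

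Our main result says when the limit $0$ can be excluded.

**Proposition 3.** *Suppose that there is no stalemate at $\mu$.*

*(a) If every trap at $\mu$ is silent, or there is none, TS succeeds at $\mu$ under every prior whose support contains $\mu$.*

*(b) If there is a regular trap at $\mu$ but no singular one, the profile of $\pi_0$ guarantees success if and only if*

$$\pi_0(\{\mu\})>0\qquad\text{or}\qquad\sum_j a_j\ln(e+1/a_j)=\infty. \tag{1}$$

*(c) If there is a singular trap at $\mu$, the profile of $\pi_0$ guarantees success if and only if*

$$\int\frac{\pi_0(d\theta)}{h(\theta,\mu)^2}=\infty. \tag{2}$$

*In (b) and (c), if the stated condition fails, then for every $\eta>0$ there are a prior with the same profile and a tie-breaking rule for which TS chooses one suboptimal toolkit at every date, with $\mathbf P_\mu$-probability at least $1-\eta$.*

Condition (2) says that $\mu$ is an atom or $\sum_ja_j=\infty$. It implies (1), which implies that $\mu$ is in the support. An atom therefore suffices in every case, and this contains FK's theorem.

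The three requirements are distinct. A prior with no atom at $\mu$ and $a_j=1/(j\ln^2j)$ for large $j$ satisfies (1) but not (2). With $a_j=1/(j\ln^3j)$ it satisfies neither, although its support contains $\mu$. The first three variants of the two-tool example fall under (a), (b), and (c) respectively, so all three cases occur within FK's model.

To see why prior mass matters, suppose she is using the toolkit of a trap that is not silent. Her observations never count against $\nu$. They do count against hypotheses that are only approximately correct, including those that would lead her to an optimal toolkit. She escapes only if these hypotheses survive long enough to be drawn.

The proof makes this precise through sequential testing. A failure of TS yields a test that has positive probability of never rejecting $\mu$ when $\mu$ is true, yet has finite prior-expected duration under nearby alternatives. Conditions (1) and (2) rule out that test. The logarithm in (1) is the cost of avoiding false alarms at infinitely many scales. It is absent from (2) because a $\mu$-null cell refutes $\mu$ with no risk of a false alarm.

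Several tools are borrowed. The split of wrong hypotheses according to which toolkit exposes them follows Gopalan, Mannor, and Mansour (2014). Lemma 1 adapts the consistency arguments of Schwartz (1965) and Walker (2004). The proof of Proposition 1 combines the entropy method of Russo and Van Roy (2016) with an error bound of the type due to Hoffman (1952). Their work also exploits the symmetry between the truth and the draw that we use in Lemma 3. The multiscale lower bound for tests descends from Farrell (1964) and, in entropy form, from Chen, Li, and Qiao (2017, Lemma 4.1).

## 5 Concluding remarks

FK's two assumptions guard against different dangers. Observable payoffs prevent stalemates, which even an atom at the truth need not overcome. The atom prevents the remaining traps from becoming permanent. How far that second assumption can be relaxed depends on what the trap toolkits reveal. In the two-tool example, adding a coin flip to the value of the inferior tool turns a problem that is safe under every full-support prior into one that is not.

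The necessity statements have a specific scope. Proposition 3 is exact among conditions on the prior masses of small balls. A particular prior that violates (1) or (2) may still succeed, for instance if all its hypotheses recommend optimal toolkits. The counterexamples also select a tie-breaking rule, although this is immaterial when the hypotheses involved have unique best toolkits. Finally, we have kept $V$ and $X$ finite throughout.

## A Appendix: Proofs

Generate $\theta_t$ from $\pi_t$ using a uniform variable $u_t$, where the $u_t$ are i.i.d. and independent of the states and of their law. The resulting strategy is the same under every $\mathbf P_\theta$. Let $\mathcal H_t$ be generated by $(u_s,Y_s)_{s<t}$ and $\mathcal F_t$ by $(u_s,v_s)_{s<t}$, so that $\mathcal H_t\subseteq\mathcal F_t$.

Total variation distance is at most $h$, and $h^2$ is subadditive over products. Hence

$$|\mathbf P_\theta(A)-\mathbf P_\mu(A)|\le\sqrt t\,h(\theta,\mu)\qquad\text{for }A\in\mathcal F_t. \tag{A.1}$$

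We use three standard facts, the first two of which are FK's Lemmas 1 and 2.

- Averages of bounded martingale differences tend to zero a.s.
- The strong law holds along any infinite sequence of dates, each selected before its state is drawn.
- If $A_t\in\mathcal H_{t+1}$ and $\sum_t\mathbf P_\mu(A_t\mid\mathcal H_t)<\infty$ a.s., then a.s. only finitely many $A_t$ occur (conditional Borel–Cantelli).

By the first, average payoffs tend to $w^*(\mu)$ exactly when the frequency of optimal choices tends to one, up to a null set.

For Lemmas 1–3, fix $\kappa$, and assume that $\mu$ is in the support of $\pi_0$ and admits no stalemate. Let $\Theta_K=\{\theta:K\in\mathcal K^*(\theta)\}$, a compact polytope, possibly empty. Fix a neighborhood $U$ of $\mu$ on which $\mathcal K^*(\theta)\subseteq\mathcal K^*$.

Let $K\notin\mathcal K^*$. For each $K'\in\mathcal K^*$, the function $\max\{d_K(\cdot,\mu),d_{K'}(\cdot,\mu)\}$ has no zero on $\Theta_K$. If $K$ is not a trap toolkit, neither does $d_K(\cdot,\mu)$. By compactness, these finitely many functions have a common lower bound $\gamma\in(0,1)$ on their respective polytopes. For every toolkit $K$, define

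$$F_K=\{\theta:d_K(\theta,\mu)\ge\gamma\},\qquad\text{and let}\qquad D=\bigcap_{K'\in\mathcal K^*}F_{K'}.$$

Then, for $K\notin\mathcal K^*$,

$$\Theta_K\subseteq F_K\cup D,\qquad\text{and }\Theta_K\subseteq F_K\text{ unless $K$ is a trap toolkit.} \tag{A.2}$$

Let $N_K(t)$, $N_*(t)$, $N_F(t)$, and $N_D(t)$ count the dates $s<t$ at which, respectively, $K_s=K$, $K_s\in\mathcal K^*$, $\theta_s\in F_{K_s}$, and $\theta_s\in D$. By (A.2), every date is counted by at least one of $N_*$, $N_F$, and $N_D$.

Call $K$ *informative* if $\Gamma(K)$ has at least two cells, and let $n(t)\le t$ count the informative choices before $t$. Let $\mu_{\min}$ be the smallest positive $\mu(v)$. For $t\geq 0$, set

$$g(t)=\inf_{0<r\le\sqrt{\mu_{\min}}/2}\Big\{\frac{4rt}{\sqrt{\mu_{\min}}}-\ln\pi_0(B_r)\Big\},\qquad \psi(t)=\frac{J\,[g(t)+2\ln(t+1)]}{\gamma^2}. \tag{A.3}$$

Both functions are nonnegative and nondecreasing. Since every $B_r$ has positive mass, both are finite and $o(t)$.

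**Lemma 1.** *There is a $\mathbf P_\mu$-a.s. finite random variable $M$ such that, for all $t$ and $K$,*

$$\pi_t(F_K)\le Me^{g(n(t))-\gamma^2N_K(t)},\qquad \pi_t(D)\le Me^{g(n(t))-\gamma^2N_*(t)/J}.$$

*Proof.* Put $L_t(\theta)=\prod_{s<t}\theta(Y_s)/\mu(Y_s)$ and $Z_t(A)=\int_AL_t\,d\pi_0$, so that $\pi_t(A)=Z_t(A)/Z_t(\Theta)$. For $r\le\sqrt{\mu_{\min}}/2$ and $\theta\in B_r$,

$$\theta(v)\ge(1-r/\sqrt{\mu_{\min}})^2\mu(v)\ge e^{-4r/\sqrt{\mu_{\min}}}\mu(v)\quad\text{for all }v.$$

Uninformative choices contribute a factor of one to $L_t$. Thus $Z_t(\Theta)\ge e^{-g(n(t))}$.

The set $F_K$ is a finite union of closed convex sets $A=\{\theta:\pm(\theta(G)-\mu(G))\ge\gamma\}$ with $G\in\Gamma(K)$. Fix one. If $Z_t(A)=0$, it stays zero. Otherwise $Z_{t+1}(A)=Z_t(A)\,m(Y_t)/\mu(Y_t)$, where $m\in A$ is the mean of $\pi_t(\cdot\mid A)$. Moreover,

$$\mathbf E_\mu\Big[\sqrt{m(Y_t)/\mu(Y_t)}\,\Big|\,\mathcal H_t,K_t\Big]=\sum_{G'\in\Gamma(K_t)}\sqrt{m(G')\mu(G')}\le1 .$$

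When $K_t=K$, the two distributions of the cell are at Hellinger distance at least $\gamma$, so the sum is at most $1-\gamma^2/2$. Hence $\sqrt{Z_t(A)}\,e^{\gamma^2N_K(t)/2}$ is a nonnegative supermartingale, and it is a.s. bounded. This proves the first inequality.

The second follows because some $K'\in\mathcal K^*$ has $N_{K'}(t)\ge N_*(t)/J$, and $D\subseteq F_{K'}$. ■

**Lemma 2.** *There is a $\mathbf P_\mu$-a.s. finite date $t_0$ such that (a) $N_F(t)\le t_0+J(\psi(t)+1)$ for all $t$, and (b) if $t\ge t_0$ and $\theta_t\in D$, then $N_*(t)<\psi(t)$.*

*Proof.* By Lemma 1, each of the events

$$\{\theta_t\in F_K,\ N_K(t)\ge\psi(t)\},\qquad\{\theta_t\in D,\ N_*(t)\ge\psi(t)\}$$

has probability at most $M/(t+1)^2$ given $\mathcal H_t$. So none occurs from some date $t_0$ on, which gives (b).

A date $s\in[t_0,t)$ counted by $N_F$ has $N_{K_s}(s)<\psi(t)$ and raises $N_{K_s}$ by one. Each toolkit accounts for at most $\psi(t)+1$ such dates, which gives (a). ■

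The next lemma turns a failure of TS into a sequential test. Let $\Omega_0=\{N_*(t)/t\to0\}$, and let $N_0(t)$ count the dates $s<t$ at which $K_s$ is not a trap toolkit.

**Lemma 3.** *If $\mathbf P_\mu(\Omega_0)>0$, there are an $\{\mathcal H_t\}$-stopping time $\tau\ge1$ and a constant $b$ such that*

$$\mathbf P_\mu(\tau=\infty)>0,\qquad\int_U\mathbf E_\theta\tau\;\pi_0(d\theta)<\infty,$$

*and $N_0(t)\le b(1+\psi(2t))$ whenever $t<\tau$.*

*Proof.* For $K\in\mathcal K^*$ and $G\in\Gamma(K)$, let

$$S^{K,G}_t=\sum_{s<t}\mathbf 1_{\{K_s=K\}}\big(\mathbf 1_{\{Y_s=G\}}-\mu(G)\big).$$

Given $b>0$, let $\tau$ be the first $t$ at which one of the following inequalities fails:

$$|S_t^{K,G}|\le b+\tfrac\gamma2N_K(t)\ \text{ for all such }K,G;\qquad N_D(t)\ge\tfrac t2-b;\qquad N_0(t)\le b(1+\psi(2t)).$$

We first show that, $\mathbf P_\mu$-a.s. on $\Omega_0$, all three hold forever once $b$ is large enough. For the first, this is the strong law along the dates at which $K$ is used; it is immediate if there are finitely many. For the second, $N_*(t)+N_F(t)=o(t)$ gives $N_D(t)/t\to1$.

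For the third, note that for large $t$ some $s\in[t,2t]$ has $\theta_s\in D$. Lemma 2(b) then gives $N_*(t)\le\psi(2t)$. By (A.2), $N_0\le N_*+N_F$, and Lemma 2(a) completes the bound. We can therefore fix a deterministic $b$ with $\mathbf P_\mu(\tau=\infty)>0$.

Next take $\theta\in D$ and $K\in\mathcal K^*$. Choose a cell $G$ and a sign with $\pm(\theta(G)-\mu(G))\ge\gamma$. Optional stopping under $\mathbf P_\theta$ gives

$$\gamma\,\mathbf E_\theta N_K(\tau\wedge t)\le\pm\mathbf E_\theta S^{K,G}_{\tau\wedge t}\le b+1+\tfrac\gamma2\,\mathbf E_\theta N_K(\tau\wedge t).$$

Letting $t\to\infty$ and summing over $K$, we get $\mathbf E_\theta N_*(\tau)\le2J(b+1)/\gamma$ for every $\theta\in D$.

Under $\mathbf P$, the true law $\theta$ and the draw $\theta_t$ are conditionally i.i.d. given $\mathcal H_t$. Since $\{\tau>t\}\in\mathcal H_t$, we may exchange them:

$$\begin{aligned}
\int_U\mathbf E_\theta N_D(\tau)\,\pi_0(d\theta)&=\sum_t\mathbf P(\tau>t,\ \theta\in U,\ \theta_t\in D)\\
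&=\sum_t\mathbf P(\tau>t,\ \theta\in D,\ \theta_t\in U)\\
&\le\int_D\mathbf E_\theta N_*(\tau)\,\pi_0(d\theta)<\infty .
\end{aligned}$$

The inequality holds because $\theta_t\in U$ implies $K_t\in\mathcal K^*$. Finally, the second inequality defining $\tau$ gives $\tau\le2N_D(\tau)+2b+1$, including when $\tau=\infty$. ■

The last lemma constructs a test. It holds for every $\mu$.

**Lemma 4.** *For each $j_0\geq0$, there is an $\{\mathcal F_t\}$-stopping time $\tau'\ge1$ such that*

$$\mathbf P_\mu(\tau'<\infty)\le4|V|\sum_{j\ge j_0}a_j,$$

*and $\mathbf E_\theta\tau'\le51|V|^2\,4^j\ell_j$ whenever $\theta\in R_j$, $j\ge j_0$, and $a_j>0$.*

*Proof.* Let $\hat\theta_n$ be the empirical distribution of the first $n$ states. If $h(\hat\theta_n,\theta)\ge z$, some $v$ has $|\hat\theta_n(v)^{1/2}-\theta(v)^{1/2}|\ge z/\sqrt{|V|}$. Relative entropy dominates squared Hellinger distance, so the binomial Chernoff bound gives

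$$\mathbf P_\theta\big(h(\hat\theta_n,\theta)\ge z\big)\le2|V|e^{-nz^2/|V|}.$$

For $j\ge j_0$ with $a_j>0$, put $n_j=\lceil16|V|4^j\ell_j\rceil$. Let $\tau'$ be the first date of the form $in_j$, with $i\ge1$ and $j$ as above, at which $h(\hat\theta_{in_j},\mu)\ge2^{-j-2}$.

Under $\mathbf P_\mu$, the pair $(i,j)$ triggers a stop with probability at most $2|V|e^{-i\ell_j}$. Summing, and using $e^{-\ell_j}\le\min\{a_j,1/e\}$, gives the first claim.

For $\theta\in R_j$, the event $\tau'>in_j$ forces $h(\hat\theta_{in_j},\theta)\ge2^{-j-2}$, so it has $\mathbf P_\theta$-probability at most $2|V|e^{-i}$. Hence $\mathbf E_\theta\tau'\le n_j(1+2|V|)$, which gives the second claim. ■

**Proof of Proposition 1.** Suppose that $(\nu,K)$ is a stalemate at $\mu$, with $K'$ as in the definition. Give $\mu$ and $\nu$ prior mass $\frac12$ each, and take $\kappa(\mu)=K'$ and $\kappa(\nu)=K$. The posterior never moves. Under $\mathbf P_\mu$, the expected payoff at each date and the limiting average payoff both equal $\frac12[w^*(\mu)+w(\mu,K)]<w^*(\mu)$. This proves the final assertion. It also shows that (ii) and (iii) each imply (i).

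That (i) implies (ii) follows from Proposition 3, whose proof does not use the present one. It remains to derive (iii) from (i).

Fix $K,K'$. On $\Theta_K\times\Theta_{K'}$, the function $f=d_K+d_{K'}$ is a maximum of finitely many linear functions. Cover this polytope by finitely many polytopes on each of which $f$ is linear. At any vertex $(\theta,\theta')$ where $f=0$, we have $w(\theta,K)=w(\theta,K')$; otherwise $(\theta',K')$ would be a stalemate at $\theta$. So a large enough constant $c_1$ makes

$$w(\theta,K)-w(\theta,K')\le c_1\big[d_K(\theta,\theta')+d_{K'}(\theta,\theta')\big] \tag{A.4}$$

hold at all vertices. By linearity on each piece, it holds on all of $\Theta_K\times\Theta_{K'}$. Choose one $c_1$ for all pairs.

Now work under $\mathbf P$, with true law $\theta$, and condition on $\mathcal H_t$. Let $p_K=\pi_t(\kappa=K)$, and let $m$ be the mean of $\pi_t$. For $p_K>0$, let $m_K\in\Theta_K$ be the mean of $\pi_t(\cdot\mid\kappa=K)$; the sums below run over these $K$. The conditional expected loss at date $t$ is

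$$\rho_t=\sum_{K,K'}p_Kp_{K'}\big[w(m_K,K)-w(m_K,K')\big].$$

Put $I_t=\sum_{K,K'}p_Kp_{K'}\,d_{K'}(m_K,m)^2$. By (A.4), symmetry, the triangle inequality, and Cauchy–Schwarz,

$$\rho_t\le2c_1\Big[\sum_{K,K'}p_Kp_{K'}\,d_{K'}(m_K,m)+\sum_{K'}p_{K'}\,d_{K'}(m_{K'},m)\Big]\le2c_1(1+\sqrt J)\sqrt{I_t}.$$

The conditional expected decrease in the posterior entropy of $\kappa(\theta)$ at date $t$ is

$$\sum_{K,K'}p_Kp_{K'}\sum_{G\in\Gamma(K')}m_K(G)\ln\frac{m_K(G)}{m(G)},$$

which is at least $2I_t$ by Pinsker's inequality. That entropy starts at no more than $\ln J$, so $\sum_t\mathbf EI_t\le\frac12\ln J$. One more application of Cauchy–Schwarz gives

$$(1-\delta)\sum_t\delta^t\,\mathbf E\rho_t\le\frac{1-\delta}{\sqrt{1-\delta^2}}\;c_1(1+\sqrt J)\sqrt{2\ln J},$$

which implies (iii). ■

**Proof of Proposition 2.** Take a path on which the conclusions of Lemma 2 hold and $\limsup_t N_*(t)/t>0$. Choose $\alpha\in(0,\frac12)$ and $t_1\ge t_0$ such that $N_*(t_1)\ge2\alpha t_1$ and $\max\{N_F(t),\psi(t)\}\le\alpha t$ for all $t\ge t_1$.

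Suppose there is a first date $t\ge t_1$ with $\theta_t\in D$. Every date in $[t_1,t)$ is counted by $N_*$ or $N_F$, so

$$N_*(t)\ge2\alpha t_1+(t-t_1)-N_F(t)\ge\alpha t\ge\psi(t).$$

This contradicts Lemma 2(b). Hence no draw from $t_1$ on lies in $D$, and $t-N_*(t)\le t_1+N_F(t)=o(t)$. ■

**Proof of Proposition 3.** Each sufficient condition puts $\mu$ in the support of $\pi_0$. By Proposition 2, sufficiency thus amounts to $\mathbf P_\mu(\Omega_0)=0$. Recall that $N_D(t)/t\to1$ a.s. on $\Omega_0$.

*Part (a).* If some optimal toolkit is uninformative, then $D$ is empty and we are done.

Otherwise, $\Theta'=\{\theta:\kappa(\theta)\text{ is informative}\}$ contains $U$. The likelihood bound in the proof of Lemma 1 shows that $\pi_t(U)>0$ for all $t$. Between informative choices, the draws are i.i.d. from an unchanged posterior. So there are a.s. infinitely many informative dates, and the process observed at those dates is TS with prior $\pi_0(\cdot\mid\Theta')$. The support of this prior contains $\mu$.

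No informative toolkit is a trap toolkit. By (A.2), every suboptimal choice of the embedded process is therefore counted by its own $N_F$, which is sublinear by Lemma 2(a). Thus $N_*(t)/n(t)\to1$. Lemma 1, applied to the original process, now gives $\pi_t(D)\to0$. Hence $N_D(t)/t\to0$ a.s., and $\Omega_0$ is null.

*Sufficiency in (c).* Suppose that $\mathbf P_\mu(\Omega_0)>0$. Take $\tau$ and $b$ from Lemma 3, and put $p=\mathbf P_\mu(\tau=\infty)$. By (A.1),

$$\mathbf P_\theta(\tau>t)\ge p/2\qquad\text{for }0\le t\le p^2/\big(4h(\theta,\mu)^2\big). \tag{A.5}$$

Summing over integers $t$ gives $\mathbf E_\theta\tau\ge p^3/(8h(\theta,\mu)^2)$. Lemma 3 then shows that the integral in (2) is finite over $U$, and its integrand is bounded outside $U$. So (2) fails. This argument did not use the type of the traps.

*Sufficiency in (b).* Again suppose that $\mathbf P_\mu(\Omega_0)>0$, and keep $\tau$, $b$, and $p$. We already know that $\pi_0(\{\mu\})=0$ and $\sum_ja_j<\infty$. We must show that $\sum_ja_j\ell_j<\infty$.

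Consider only $j\ge1$ with $a_j>0$ and $R_j\subseteq U$. Define

$$x_j=\frac1{a_j}\int_{R_j}\mathbf E_\theta\tau\;\pi_0(d\theta),\qquad\text{so that}\qquad\sum_ja_jx_j<\infty .$$

If $a_j<2^{-j}$, then $a_j\ell_j\le2^{-j}\ln(e+2^j)$. If $a_j\ge2^{-j}$ and $x_j>j$, then $a_j\ell_j\le2a_jx_j$. Both bounds are summable. It remains to treat

$$\mathcal J=\{j:a_j\ge2^{-j},\ x_j\le j\}.$$

For $j\in\mathcal J$, choose $\nu_j\in R_j$ with $\mathbf E_{\nu_j}\tau\le4^jx_j$. This is possible because $4^jx_j$ is the average of $\mathbf E_\theta\tau$ over $R_j$. Set

$$s_j=p^24^{j-1},\qquad T_j=4^{j+1}x_j/p .$$

By (A.5) and Markov's inequality, $\mathbf P_{\nu_j}(s_j<\tau\le T_j)\ge p/4$.

We next discard histories containing a $\mu$-null cell. We have $\pi_0(B_{2^{-j}})\ge8^{-j}$ and $T_j=O(j4^j)$. Taking $r=2^{-j}$ in (A.3) therefore gives $\psi(2T_j)=O(j2^j)$. Under $\nu_j$, the $\mu$-null states have total probability at most $h(\nu_j,\mu)^2\le4^{-j}$. As no trap is singular, a $\mu$-null cell can be seen only at dates counted by $N_0$. By Lemma 3, the $\mathbf P_{\nu_j}$-probability of seeing one before $\tau\wedge\lfloor T_j\rfloor$ is at most

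$$4^{-j}\big[1+b(1+\psi(2T_j))\big]=O(j2^{-j}).$$

So, for large $j\in\mathcal J$, the event

$$A_j=\{s_j<\tau\le T_j,\ \text{and }\mu(Y_s)>0\text{ for all }s<\tau\}$$

has $\mathbf P_{\nu_j}(A_j)\ge p/8$. On such histories we can change measure: $\mathbf P_{\nu_j}(A_j)=\mathbf E_\mu[\mathbf 1_{A_j}L_\tau(\nu_j)]$.

For any toolkit, summing over its cells of positive $\mu$-probability,

$$\sum_G\frac{\nu_j(G)^2}{\mu(G)}\le1+\sum_G\frac{(\nu_j(G)-\mu(G))^2}{\mu(G)}\le1+\frac{|V|4^{-j}}{\mu_{\min}}=:\beta_j .$$

Thus $L_t(\nu_j)^2\beta_j^{-t}$ is a $\mathbf P_\mu$-supermartingale. Optional stopping and Cauchy–Schwarz give

$$(p/8)^2\le\mathbf P_\mu(A_j)\,\beta_j^{T_j}\le\mathbf P_\mu(A_j)\,e^{c_2x_j},\qquad c_2=\frac{4|V|}{p\,\mu_{\min}}. \tag{A.6}$$

The events $A_j$ cannot overlap much. On $A_j$ we have $s_j<\tau<\infty$ and $1/x_j\le16s_j/(p^3\tau)$. The $s_j$ grow by factors of four, so those below $\tau$ sum to at most $4\tau/3$. On every path, therefore,

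$$\sum_{j\in\mathcal J}\frac{\mathbf 1_{A_j}}{x_j}\le\frac{22}{p^3}.$$

Take $\mathbf P_\mu$-expectations, and use (A.6) together with $1/x\ge e^{-x}$. This yields $\sum_{j\in\mathcal J}e^{-(c_2+1)x_j}<\infty$.

Applying $\ln z\le z$ to $z=e^{-y}/a$ gives $a\ln(1/a)\le ay+e^{-y}$. For large $j$ we have $a_j\le1$, and so $\ell_j\le2+\ln(1/a_j)$. With $y=(c_2+1)x_j$,

$$a_j\ell_j\le2a_j+(c_2+1)a_jx_j+e^{-(c_2+1)x_j}.$$

The right side is summable over $\mathcal J$, so (1) fails. Since (1) and (2) depend only on the profile, sufficiency is proved in both cases.

*Necessity in (b) and (c).* Suppose the relevant condition fails; in particular $\pi_0(\{\mu\})=0$. Let $(\nu,K)$ be a trap of the relevant type, and define a distribution $\xi$ as follows.

- In (b), take any $G\in\Gamma(K)$ and let $\xi=\mu(\cdot\mid G)$.
- In (c), let $\xi$ be a point mass in a $\mu$-null cell of $\Gamma(K)$.

Put $\mu^z=(1-z)\mu+z\xi$ for $z\in[0,1]$. The function $z\mapsto h(\mu^z,\mu)^2$ is continuous and convex, and vanishes only at zero. It is therefore strictly increasing.

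Take $r_0=2^{-j_0}$ smaller than both $h(\xi,\mu)$ and $h(\nu,\mu)$, with $\pi_0(B_{r_0})\le\frac12$. Move each $\theta\in B_{r_0}$ to the point $\mu^z$ at the same distance from $\mu$, and let $\lambda$ be the resulting image of $\pi_0$ restricted to $B_{r_0}$. The prior

$$\pi_0'=\lambda+(1-\lambda(\Theta))\,\delta_\nu,$$

where $\delta_\nu$ is the point mass at $\nu$, has the same profile as $\pi_0$.

Run TS with this prior and $\kappa(\nu)=K$. Let $\sigma$ be the first date with $\theta_t\ne\nu$. On $\{\sigma\ge t\}$, only $K$ has been used before $t$, so $L_t(\nu)=1$. Since $\nu$ has prior mass at least $\frac12$,

$$\mathbf P_\mu(\sigma=t\mid\mathcal F_t)\le2\cdot\mathbf 1_{\{\sigma\ge t\}}\int L_t\,d\lambda. \tag{A.7}$$

In case (c), $L_t(\mu^z)=(1-z)^t$ on $\{\sigma\ge t\}$, $\mathbf P_\mu$-a.s. Also $h(\mu^z,\mu)^2=2-2\sqrt{1-z}\le2z$. Summing (A.7) over $t$ gives

$$\mathbf P_\mu(\sigma<\infty)\le4\int_{B_{r_0}}\frac{\pi_0(d\theta)}{h(\theta,\mu)^2}.$$

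In case (b), $\mu^z$ has a density with respect to $\mu$ that is constant on the cells of $\Gamma(K)$. On $\{\sigma\ge t\}$, then, $L_t(\mu^z)=\prod_{s<t}\mu^z(v_s)/\mu(v_s)$. This product is the density of $\mathbf P_{\mu^z}$ with respect to $\mathbf P_\mu$ on $\mathcal F_t$. Take $\tau'$ from Lemma 4, and note that $\lambda(R_j)=\pi_0(R_j)$ for $j\ge j_0$. By (A.7),

$$\begin{aligned}
\mathbf P_\mu(\sigma<\infty)&\le\mathbf P_\mu(\tau'<\infty)+\sum_t\mathbf P_\mu(\sigma=t,\ \tau'>t)\\
&\le\mathbf P_\mu(\tau'<\infty)+2\int\mathbf E_\theta\tau'\;\lambda(d\theta)\\
&\le4|V|\sum_{j\ge j_0}a_j+102|V|^2\sum_{j\ge j_0}a_j\ell_j .
\end{aligned}$$

In either case the bound tends to zero as $j_0\to\infty$. Choose $j_0$ to make it at most $\eta$. On $\{\sigma=\infty\}$, TS chooses $K$ at every date, and average payoffs converge a.s. to $w(\mu,K)<w^*(\mu)$. ■
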